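# A cutting plane method for the split equality problem in which each agent pays only for its own operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split equality problem, two agents look for $x\in C$ and $y\in Q$ with $Ax=By$. We count separately the projections and operator applications that each agent needs to reach a residual $\varepsilon$, when bounds on the norms of the components of a solution are given. First we define a number $\mathcal N_A$ from the singular values of $A$ and a number $\mathcal N_B$ from those of $B$. Given these numbers, a deterministic cutting plane method solves the problem with $O(\mathcal N_A)$ evaluations of $P_C,A,A^*$ and, in the same run, $O(\mathcal N_B)$ evaluations of $P_Q,B,B^*$. The constants are absolute, and the closed convex sets and bounded operators are arbitrary. With no information on the operators, the same bounds hold up to logarithmic factors. Next we show that no deterministic method improves either count by more than a constant factor, provided that the operators have infinite-dimensional kernels and rank at least two, and that $\varepsilon$ is below an explicit threshold. Finally, strong convergence to the solution of minimal norm is obtained at the cost of an arbitrarily slowly growing factor.

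**Keywords:** split equality problem; oracle complexity; complexity separation; cutting plane method; singular values; strong convergence

**AMS Subject Classifications:** 65K05; 90C25; 90C60; 47J25

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. We consider Moudafi's *split equality problem* [1]:

$$(SEP)\qquad \text{Find } x\in C \text{ and } y\in Q \text{ such that } Ax=By .$$

For $B=I$ this is the split feasibility problem of Censor and Elfving [2]. The general case models two agents, or two subdomains of a PDE, that interact through only a part of their variables; see Attouch et al. [3]. The first agent can evaluate $P_C,A,A^*$ and the second can evaluate $P_Q,B,B^*$.

Vuong, Strodiot and Nguyen [4] studied the gradient projection method

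$$x_{k+1}=P_C(x_k-\lambda_kA^*r_k),\qquad y_{k+1}=P_Q(y_k+\lambda_kB^*r_k),\qquad \lambda_k=\frac{\rho_k\|r_k\|^2}{2\|A^*r_k\|^2+2\|B^*r_k\|^2},$$

where $r_k=Ax_k-By_k$. The stepsize comes from López et al. [5], and a related one is due to Dong et al. [6]. It avoids computing $\|A\|$ and $\|B\|$, but the agents still share one stepsize and one iteration counter. An agent with a simple operator and an expensive projection therefore pays for the difficulty of its partner's operator. We ask whether this is unavoidable.

Assume that (SEP) has a solution with

$$\|x\|\le R_1,\qquad \|y\|\le R_2, \tag{1}$$

where $R_1,R_2>0$ are known. An *$\varepsilon$-solution* is a pair $(x,y)\in C\times Q$ with $\|Ax-By\|\le\varepsilon$. The estimates of [4] give one in $O(\varepsilon^{-2})$ iterations. Accelerated gradient projection [7], after rescaling, uses $O((R_1\|A\|+R_2\|B\|)/\varepsilon)$ evaluations of all six maps. Ouyang and Xu [8] proved lower bounds of order $1/\varepsilon$ for linearly coupled problems with a single oracle, and proposed counting separate oracles separately.

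Two lines of work improve on such estimates. The first uses spectral decay, as is classical for linear equations; see Nemirovsky [9]. Karmarkar, O'Carroll and Sidford [10] bound the number of matrix-vector products in composite bilinear games by means of Schatten norms. They count products with the whole coupling matrix, and the composite term is explicit, so projections are not counted. The second line separates the oracles. Sliding and related methods [11–13] give individual counts in terms of Lipschitz constants and condition numbers. Dong et al. [14] bound the total number of subgradient calls for a decomposable function in terms of the dimensions of its blocks.

In this paper we obtain individual counts governed by the whole spectrum of each operator. For a bounded operator $T$ with singular values $s_1(T)\ge s_2(T)\ge\cdots$, put

$$\mathcal I(T,\sigma)=\sum_{j\ge1}\log_+\frac{s_j(T)}{\sigma},\qquad \mathcal N(T,\varepsilon)=\min\{n\in\mathbb N,\ n\ge1:\ \mathcal I(T,n\varepsilon)\le n\}, \tag{2}$$

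where $\log_+=\max\{\log,0\}$. Write $\mathcal N_A=\mathcal N(R_1A,\varepsilon)$ and $\mathcal N_B=\mathcal N(R_2B,\varepsilon)$. One always has $\mathcal N(T,\varepsilon)\le 1+\|T\|/\varepsilon$. Typical orders as $\varepsilon\to0$ are the following.

| Operator $T$ | Order of $\mathcal N(T,\varepsilon)$ |
|---|---|
| not compact | $\varepsilon^{-1}$ |
| $s_j\asymp j^{-\alpha}$, $\alpha>0$ | $\varepsilon^{-1/(1+\alpha)}$ |
| $s_j\asymp e^{-j}$ | $\log^2(1/\varepsilon)$ |
| rank $d\ge 1$ | $d\log(1/\varepsilon)$ |

Under (1), we prove three results, all with absolute constants.

1. Given $\mathcal N_A$ and $\mathcal N_B$, a deterministic method finds an $\varepsilon$-solution with $O(\mathcal N_A)$ evaluations by the first agent and $O(\mathcal N_B)$ by the second (Theorem 3.2).
2. With no information on the operators, the counts $O(\mathcal N_A\log 2\mathcal N_B)$ and $O(\mathcal N_B\log 2\mathcal N_A)$ are attainable. If the agents' evaluations have given prices $\pi_1,\pi_2$, a total cost $O(\pi_1\mathcal N_A+\pi_2\mathcal N_B)$ is attainable (Proposition 3.3).
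3. If $\ker A$ is infinite-dimensional and $0<\varepsilon\le R_1s_2(A)^2/s_1(A)$, every deterministic method needs $\mathcal N_A/328$ projections onto $C$ in the worst case. This holds even if $A$ is known and $Q=\{0\}$. The symmetric statement holds for $B$ (Theorem 4.1).

Thus, when the assumptions of the third result hold for both operators, there is no trade-off between the agents. Up to a constant, each does only the worst-case work that it would need if the common value $Ax=By$ were announced in advance. For example, if $A$ is not compact and $s_j(B)\asymp e^{-j}$, the first agent makes $O(1/\varepsilon)$ evaluations and the second makes $O(\log^2(1/\varepsilon))$. These are oracle bounds: the method also solves finite-dimensional convex programs, whose cost is not counted.

Several ingredients are borrowed. The cuts are of the type used in projective splitting [15]. The centres regularize those of the method of inscribed ellipsoids [16] by a Gaussian relative entropy, as in confidence-weighted learning [17]. One barrier per block appears in [14], and the output is recovered as in the theory of accuracy certificates [18]. Other cutting plane methods that avoid the ambient dimension are given in [19,20]. Learning a large direction of an operator from a failed step is an idea used in [10]. The lower bound is a resisting oracle in the sense of [21].

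The separation rests on two further arguments. Each agent receives its own weighted ellipsoid, and the cost of uncoupling the ellipsoids is controlled by the quadratic variation of the centres. In addition, dual certificates preserve the progress of one agent while the operator of the other is still being learned.

Section 2 collects the tools. Section 3 presents the method for a general two-block problem and applies it to (SEP). Section 4 proves the lower bound, Section 5 treats strong convergence, and Section 6 concludes.

## 2. Preliminaries

For a proper, convex, lower semicontinuous (l.s.c.) function $f$ and $\sigma>0$, the point $c=\operatorname{prox}_{f/\sigma}(p)$ is characterized by $\sigma(p-c)\in\partial f(c)$. Both $\operatorname{prox}_{f/\sigma}$ and $I-\operatorname{prox}_{f/\sigma}$ are nonexpansive. For the indicator function $\iota_C$ the proximal map is $P_C$. We write $a\otimes a$ for the operator $\langle a,\cdot\rangle a$.

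The singular values of a bounded operator $T$ are

$$s_j(T)=\sup_{\dim W=j}\ \min_{w\in W,\ \|w\|=1}\|T^*w\|,$$

with $s_j(T)=0$ if there is no such $W$. They do not increase when $T$ is composed with an orthogonal projection. For unit vectors $\nu_1,\dots,\nu_m$, the volume of the parallelepiped spanned by their images satisfies

$$\operatorname{vol}(T^*\nu_1,\dots,T^*\nu_m)\le s_1(T)\cdots s_m(T)\le\sigma^m e^{\mathcal I(T,\sigma)}. \tag{3}$$

Let $\mathcal S$ denote the positive definite operators $\Sigma$ on a given Hilbert space such that $\Sigma-I$ has finite rank. Put

$$\|a\|_\Sigma^2=\langle a,\Sigma a\rangle,\qquad D(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0 .$$

If $T$ has finite rank, define $\Sigma[T,\sigma]\in\mathcal S$ by applying the function $s\mapsto\sigma^2/\max\{s,\sigma^2\}$ to $TT^*$. This operator $\Sigma$ commutes with $TT^*$ and satisfies

$$\Sigma\preceq I,\qquad T^*\Sigma T\preceq\sigma^2I,\qquad \Sigma TT^*\preceq\sigma^2I,\qquad \log\det\Sigma^{-1}=2\,\mathcal I(T,\sigma). \tag{4}$$

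The *barrier* of nonzero vectors $a_1,\dots,a_m$ is the function

$$V(\alpha)=\min\{D(\Sigma):\ \Sigma\in\mathcal S,\ \|a_k\|_\Sigma\le\alpha_k \text{ for all } k\},\qquad\alpha\in\mathbb R^m .$$

It equals $+\infty$ if some $\alpha_k\le0$. The barrier of the empty family is $0$.

**LEMMA 2.1**

(a) *$V$ is convex and l.s.c. It does not decrease when a constraint is added, or when the Gram matrix of the $a_k$ increases in the semidefinite order.*

(b) *Let $V^+$ be the barrier of $a_1,\dots,a_m,a$. If $\alpha'_k=\alpha_k+\langle a_k,v\rangle$ for all $k$, then*

$$V\Big(\frac{\alpha+\alpha'}2\Big)\le\frac12V(\alpha)+\frac12V^+(\alpha',\langle a,v\rangle)+\frac{\|v\|^2}8-\frac1{12}.$$

*Proof* (a) Work in any finite-dimensional subspace containing the vectors involved, and let $K$ be the Gram matrix. For $\alpha>0$ the minimum is attained and Slater's condition holds. Lagrangian duality gives

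$$V(\alpha)=\sup_{\mu\ge0}\Big\{\log\det\big(I+\operatorname{diag}(\mu)^{1/2}K\operatorname{diag}(\mu)^{1/2}\big)-\sum_k\mu_k\alpha_k^2\Big\}.$$

So the value does not depend on the subspace. The supremum is $+\infty$ if some $\alpha_k=0$. This proves lower semicontinuity and both monotonicity properties.

Let $\Sigma,\Sigma'$ be feasible for $\alpha,\alpha'$. By simultaneous diagonalization, $\Sigma=Z\Lambda^{-1}Z^*$ and $\Sigma'=Z\Lambda Z^*$, with $Z$ invertible and $\Lambda$ positive diagonal. Their geometric mean $\Sigma^\#=ZZ^*$ satisfies

$$\|a_k\|^2_{\Sigma^\#}\le\alpha_k\alpha'_k,\qquad \Sigma^\#\preceq\tfrac12(\Sigma+\Sigma'),\qquad(\det\Sigma^\#)^2=\det\Sigma\det\Sigma',$$

the first inequality being Cauchy–Schwarz. Hence $\Sigma^\#$ is feasible for $(\alpha+\alpha')/2$ and $2D(\Sigma^\#)\le D(\Sigma)+D(\Sigma')$. Thus $V$ is midpoint convex and, being l.s.c., convex.

(b) We may assume that the right-hand side is finite. Let $\Sigma$ and $\Sigma'$ attain the two barriers there, and put

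$$\Sigma''=\tfrac18\big(\Sigma+\Sigma'+6\Sigma^\#+v\otimes v\big).$$

Then

$$\|a_k\|_{\Sigma''}^2\le\tfrac18\big(\alpha_k^2+\alpha_k'^2+6\alpha_k\alpha_k'+(\alpha_k'-\alpha_k)^2\big)=\tfrac14(\alpha_k+\alpha'_k)^2,$$

and $\operatorname{tr}\Sigma''\le\frac12\operatorname{tr}(\Sigma+\Sigma')+\frac18\|v\|^2$.

The last constraint of $V^+$ reads $0<\|a\|_{\Sigma'}\le\langle a,v\rangle$. It implies $\langle v,\Sigma'^{-1}v\rangle\ge1$, that is, $\sum_j\zeta_j^2/\Lambda_j\ge1$ for $\zeta=Z^{-1}v$. Let $W=(\Lambda+\Lambda^{-1}+6I)/8\succeq I$, and let $l$ minimize $\Lambda_l/W_l$. Then

$$\frac{\det\Sigma''}{\det\Sigma^\#}=\det W\Big(1+\frac18\sum_j\frac{\zeta_j^2}{W_j}\Big)\ge W_l+\frac{\Lambda_l}8\ge\frac{6+2\sqrt2}8>e^{1/12}.$$

These estimates give the required bound on $D(\Sigma'')$. $\square$

The next lemma shows that a slowly moving family of vectors contributes little to a barrier.

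**LEMMA 2.2** *Let $\Sigma_0\in\mathcal S$ with $\Sigma_0\preceq I$, and let $\rho,n>0$. Assume that $b_1,\dots,b_m$ satisfy*

$$\|b_{k_1}\|_{\Sigma_0}^2+2\sum_{j\ge2}\|b_{k_j}-b_{k_{j-1}}\|^2_{\Sigma_0}\le n\rho^2$$

*for every choice of indices $k_1<k_2<\cdots$. Then some $\Sigma\in\mathcal S$ satisfies $\Sigma\preceq\Sigma_0$, $\|b_k\|_\Sigma\le2\rho$ for all $k$, and $D(\Sigma)\le\log\det\Sigma_0^{-1}+n$.*

*Proof* Let $k_1=1$. As long as possible, let $k_{j+1}$ be the first $k>k_j$ with $\|b_k-b_{k_j}\|_{\Sigma_0}>\rho$. Define

$$\Sigma^{-1}=\Sigma_0^{-1}+\rho^{-2}\sum_jb_{k_j}\otimes b_{k_j}.$$

Then $\Sigma\preceq\Sigma_0$ and $\|b_{k_j}\|_\Sigma\le\rho$, so $\|b_k\|_\Sigma\le2\rho$ for every $k$.

Put $\beta_j=\Sigma_0^{1/2}b_{k_j}/\rho$. The ratio $\det\Sigma_0/\det\Sigma$ is the Gram determinant of the vectors $(\beta_j,\mathbf e_j)$, where the $\mathbf e_j$ are orthonormal. Subtract from each vector its predecessor and apply Hadamard's inequality:

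$$\log\frac{\det\Sigma_0}{\det\Sigma}\le\log(1+\|\beta_1\|^2)+\sum_{j\ge2}\log(2+\|\beta_j-\beta_{j-1}\|^2)\le n .$$

Here we used $\log(2+s)\le2s$ for $s\ge1$. Finally, $D(\Sigma)\le\log\det\Sigma^{-1}$ because $\Sigma\preceq I$. $\square$

We also need two known facts on convex bodies.

**LEMMA 2.3** *Let $K\subset\mathbb R^m$ be a convex body whose uniform distribution has mean $b$ and covariance $\Gamma$.*

(a) *A closed half-space containing a point $y$ with $\|\Gamma^{-1/2}(y-b)\|\le\theta$ contains at least the fraction $1/e-\theta$ of the volume of $K$. In particular, $y\in K$ if $\theta<1/e$.*

(b) *The ratio $\det\Gamma/\operatorname{vol}(K)^2$ is smallest when $K$ is an ellipsoid.*

Part (a) is the Bertsimas–Vempala form of Grünbaum's inequality [22]; see also [14, Corollary 2.16]. For (b), the ratio is affinely invariant, so one may take $b=0$ and $\Gamma=I$. The centred ball of the same volume then has no larger second moment.

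## 3. A cutting plane method with separate budgets

We first consider the more general problem

$$(P)\qquad\min\ f_1(x_1)+f_2(x_2)\quad\text{subject to}\quad A_1x_1+A_2x_2=0,$$

where $f_i$ is proper, convex and l.s.c. on $H_i$, and $A_i:H_i\to H_3$ is bounded and linear. Agent $i$ can evaluate $A_i$, $A_i^*$ and the proximal map of $f_i$. A proximal evaluation also returns the value of $f_i$ at the computed point.

The parameters are $\delta>0$ and integers $n_1\ge n_2\ge1$. If $n_1<n_2$, the agents exchange roles. We set

$$\sigma_i=n_i\delta,\qquad\tau=\sigma_2e^{7n_2}.$$

The method works with points

$$z=(x_1,x_2,w,t,u)\in H_1\times H_2\times H_3\times\mathbb R\times H_3,\qquad \xi=(x_1,x_2,w,t/\tau).$$

Here $u$ estimates the common value $A_2x_2=-A_1x_1$, and $(w,t)$ describes a hyperplane that might separate the answers of the two agents. The method keeps a finite-dimensional subspace $Y\subset H_2$ on which $A_2$ is known. It therefore knows the operator

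$$G=16\sigma_2^2I+A_2P_YA_2^* .$$

When agent $i$ is called at a point $\bar z$, it computes

$$c=\operatorname{prox}_{f_i/\sigma_i}(\bar x_i-A_i^*\bar w/\sigma_i),\qquad d=\bar x_i-c,\qquad A_ic . \tag{5}$$

The resulting *cut* is the affine function

$$\ell(z)=-\sigma_i\langle d,x_i-\bar x_i\rangle+\langle A_ic,w-\bar w\rangle+(-1)^i\big[\langle\bar w,u-\bar u\rangle-(t-\bar t)\big], \tag{6}$$

and we attach to it the nonzero vector

$$a=n_i^{-1/2}\big(-\sigma_id,\ A_ic,\ G^{1/2}\bar w,\ \tau\big). \tag{7}$$

The cut never changes, but (7) is always formed with the current $G$. Let $V_i(z)$ be the barrier of the vectors attached to the cuts of agent $i$, evaluated at the values of these cuts at $z$. Define

$$F(z)=\|\xi\|^2+\frac{V_1(z)}{n_1}+\frac{V_2(z)}{n_2},\qquad\Phi(z)=F(z)+\langle u,G^{-1}u\rangle .$$

The function $\Phi$ is l.s.c. and strongly convex. It is finite exactly where all cuts are positive.

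**ALGORITHM 1**

**Step 1.** Start with no cuts, $Y=\{0\}$, $L=0$, and the lists $\mathcal C_i=\{\operatorname{prox}_{f_i/\sigma_i}(0)\}$. The image under $A_i$ of each point of $\mathcal C_i$ is stored.

**Step 2.** If $\Phi\equiv+\infty$, go to Step 5. Otherwise compute the minimizer $\bar z$ of $\Phi$, called the *centre*, and $\varphi=\Phi(\bar z)$. If $\varphi\ge L+1/n_2$, go to Step 4.

**Step 3.** Take $i=2$ if $\bar t\ge\langle\bar w,\bar u\rangle$, and $i=1$ otherwise. Compute (5), add $c$ to $\mathcal C_i$, add (6) to the cuts of agent $i$, and go to Step 2.

**Step 4.** (End of a *round*.) Compute $\lambda=G^{-1}\bar u$, $g=(I-P_Y)A_2^*\lambda$ and $A_2g$. Replace $Y$ by $Y+\mathbb Rg$. If

$$\varphi-\|g\|^2\ge L+\frac1{2n_2},$$

increase $L$ by $1/(2n_2)$; otherwise call the round *null*. If fewer than $100n_2$ rounds have been completed, go to Step 2.

**Step 5.** Over probability weights $\theta^i$ on $\mathcal C_i$, minimize

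$$\sum_{i=1}^2\sum_{c\in\mathcal C_i}\theta^i_cf_i(c)+\Big\|\sum_{i=1}^2\sum_{c\in\mathcal C_i}\theta_c^iA_ic\Big\| .$$

Return $\hat x_i=\sum_c\theta^i_c\,c$ for $i=1,2$.

Steps 2 and 5 are convex programs on the span of the stored vectors, and they require no evaluation by either agent.

Let $X_i\subset H_i$ be the span of the final list $\mathcal C_i$ and of all computed values of $A_i^*$, and put $\hat A_i=A_iP_{X_i}$. We use the following conditions.

- **(C1)** The pair $(x_1^\circ,x_2^\circ)$ satisfies $A_1x_1^\circ+A_2x_2^\circ=0$, $\|x_i^\circ\|\le1$ and $f_i(x_i^\circ)<\infty$. Moreover, some $g^\circ\in\partial f_2(x_2^\circ)$ has $\|g^\circ\|\le\sigma_2e^{n_2}$.
- **(C2)** $\mathcal I(\hat A_i,\sigma_i)\le n_i$ for $i=1,2$.

Condition (C2) holds in particular when $\mathcal I(A_i,\sigma_i)\le n_i$ for $i=1,2$.

**THEOREM 3.1**

(a) *Algorithm 1 terminates, and agent $i$ evaluates each of its three maps at most $701n_i$ times.*

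(b) *If (C1) and (C2) hold, then*

$$f_1(\hat x_1)+f_2(\hat x_2)+\|A_1\hat x_1+A_2\hat x_2\|\le f_1(x_1^\circ)+f_2(x_2^\circ)+600\,\delta .$$

*Proof* (1) *Certificates.* By Lemma 2.1(a), the function $F$ never decreases during the run. Call $(\hat\lambda,\hat\xi)$ a *certificate of level $\hat L$* if $A_2^*\hat\lambda\in Y$ and

$$F(z)+2\langle\hat\lambda,u\rangle-\langle\hat\lambda,G\hat\lambda\rangle\ge\hat L+\|\xi-\hat\xi\|^2\qquad\text{for all }z. \tag{8}$$

Since $\langle\hat\lambda,G\hat\lambda\rangle=16\sigma_2^2\|\hat\lambda\|^2+\|A_2^*\hat\lambda\|^2$ does not change when $Y$ grows, a certificate remains valid at all later times. Completing the square in (8) gives

$$\Phi(z)\ge\hat L+\|\xi-\hat\xi\|^2+16\sigma_2^2\|G^{-1}u-\hat\lambda\|^2 . \tag{9}$$

We claim that a certificate of the current level $L$ always exists. Initially $(0,0)$ is one. At Step 4, the optimality condition for $\bar z$ shows that $\bar z$ also minimizes $F(z)+2\langle\lambda,u\rangle$. This function is the sum of $\|\xi\|^2$ and a convex function. Hence, before $Y$ is enlarged,

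$$F(z)+2\langle\lambda,u\rangle-\langle\lambda,G\lambda\rangle\ge\varphi+\|\xi-\bar\xi\|^2 .$$

The enlargement puts $A_2^*\lambda$ in $Y$ and increases $\langle\lambda,G\lambda\rangle$ by $\|g\|^2$. So $(\lambda,\bar\xi)$ becomes a certificate of every level up to $\varphi-\|g\|^2$, which proves the claim. In particular, $\varphi\ge L$ at every centre.

(2) *The effect of a cut.* Suppose that agent $i$ adds a cut at $\bar z$, changing $\Phi$ into $\Phi^+$. For any $z$, put

$$v=\sqrt{n_i}\,\Big(x_i-\bar x_i,\ w-\bar w,\ (-1)^iG^{-1/2}(u-\bar u),\ -(-1)^i\frac{t-\bar t}{\tau}\Big).$$

Every cut $\ell$ of agent $i$, with its vector $a$, satisfies $\ell(z)-\ell(\bar z)=\langle a,v\rangle$, and the new cut vanishes at $\bar z$. Also $\|v\|^2\le n_iq$, where $q=\|\xi-\bar\xi\|^2+\langle u-\bar u,G^{-1}(u-\bar u)\rangle$. Apply Lemma 2.1(b) to agent $i$ and convexity to the other barrier:

$$\Phi(\bar z)\le\Phi\Big(\frac{\bar z+z}2\Big)\le\frac12\Phi(\bar z)+\frac12\Phi^+(z)-\frac q4+\frac q8-\frac1{12n_i}.$$

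Thus the cut raises $\min\Phi$ by at least $1/(6n_i)$.

Cuts are made only while $L\le\varphi<L+1/n_2$. A round therefore contains at most $\lceil6n_1/n_2\rceil\le7n_1/n_2$ cuts of agent 1 and at most 6 cuts of agent 2. Counting Steps 1 and 4 as well, each map of agent $i$ is evaluated at most $700n_i+1$ times. This proves (a).

(3) *There are fewer than $n_2$ null rounds.* From now on assume (C1) and (C2). At the end of a null round, let $(\hat\lambda,\hat\xi)$ be a certificate of level $L$. Since $\varphi-L\ge1/n_2$, inequality (9) gives

$$\|g\|^2>\varphi-L-\frac1{2n_2}\ge\frac{\varphi-L}2\ge8\sigma_2^2\|\lambda-\hat\lambda\|^2 .$$

As $g=(I-P_Y)A_2^*(\lambda-\hat\lambda)$, we have $\lambda\ne\hat\lambda$. For $\nu=(\lambda-\hat\lambda)/\|\lambda-\hat\lambda\|$, the vector $A_2^*\nu=\hat A_2^*\nu$ lies at distance greater than $\sqrt8\,\sigma_2>e\sigma_2$ from the old $Y$, and it belongs to the new $Y$. The vectors obtained from $m\ge1$ null rounds thus span a volume greater than $(e\sigma_2)^m$. By (3) and (C2), $m<n_2$.

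(4) *The path of the centres.* Consider the centres at which cuts are made. Each satisfies

$$\|\bar\xi\|^2\le\varphi<L+1/n_2\le51 . \tag{10}$$

We claim that every chronological subsequence $\bar\xi^1,\bar\xi^2,\dots$ of them satisfies

$$\sum_j\|\bar\xi^{j+1}-\bar\xi^j\|^2\le600 . \tag{11}$$

Within a round $\Phi$ only increases. By strong convexity, the squared distance between two centres of one round is therefore at most the difference of their values $\varphi$. Such terms contribute at most $1/n_2$ per round, and at most 100 in total.

Now let $\bar\xi$ and $\bar\xi'$ belong to rounds $r<r'$. Apply (9) at both times, with a certificate of the level of round $r$:

$$\|\bar\xi-\hat\xi\|^2\le\frac1{n_2},\qquad\|\bar\xi'-\hat\xi\|^2\le\frac1{n_2}+\frac{r'-r}{2n_2}.$$

Hence $\|\bar\xi'-\bar\xi\|^2\le5(r'-r)/n_2$. Such terms contribute at most 500, and (11) follows.

Note also that $\Phi$ depends on $x_i$ only through $\|x_i\|^2$ and the products $\langle d,x_i\rangle$. So $\bar x_i$ lies in the span of the earlier vectors $d$ of agent $i$. By induction, all $\bar x_i$ and all these $d$ lie in $X_i$.

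(5) *A point at which all cuts are positive.* Suppose that (b) fails. By convexity of the $f_i$, the minimum in Step 5 exceeds $f_1(x_1^\circ)+f_2(x_2^\circ)+600\delta$. Write the norm there as a maximum over the unit ball and use the minimax theorem. This gives $w^*$ with $\|w^*\|\le1$ and $m_1+m_2>600\delta$, where

$$m_i=\min_{c\in\mathcal C_i}\big\{f_i(c)-f_i(x_i^\circ)+\langle w^*,A_ic\rangle\big\}.$$

Put $t^*=m_2-300\delta$, $u^*=A_2x_2^\circ$ and $z^*=(x_1^\circ,x_2^\circ,w^*,t^*,u^*)$. For both $i$ we have $(-1)^iu^*=A_ix_i^\circ$ and $(-1)^it^*\le m_i-300\delta$. Substitution in (6) gives

$$\ell(z^*)=\sigma_i\|d\|^2+\langle\sigma_id-A_i^*\bar w,\,c-x_i^\circ\rangle+\langle w^*,A_ic\rangle-(-1)^it^*+(-1)^i\big(\bar t-\langle\bar w,\bar u\rangle\big).$$

The last term is nonnegative by the choice of $i$ in Step 3. The second term is at least $f_i(c)-f_i(x_i^\circ)$, because $\sigma_id-A_i^*\bar w\in\partial f_i(c)$. Consequently

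$$\ell(z^*)\ge\sigma_i\|d\|^2+300\delta . \tag{12}$$

So $\Phi$ is never identically $+\infty$, and all $100n_2$ rounds are completed. By part (3), the final level satisfies

$$L>49 . \tag{13}$$

Next we check that $|t^*|\le\tau$. Let $E=e^{n_2}$, so that $\|\hat A_2\|\le\sigma_2E$ by (C2). By (10), each $c\in\mathcal C_2$ is the proximal point of some $p$ with $\|p\|\le\sqrt{51(1+E^2)}$. The point $x_2^\circ$ is the proximal point of $p^\circ=x_2^\circ+g^\circ/\sigma_2$, and

$$\|p-p^\circ\|\le\sqrt{51(1+E^2)}+1+E\le9E .$$

By nonexpansiveness, $\|c-x_2^\circ\|\le9E$, and the subgradient $\sigma_2(p-c)$ has norm at most $10\sigma_2E$. It follows that $|f_2(c)-f_2(x_2^\circ)|\le90\sigma_2E^2$ and $\|A_2c\|\le10\sigma_2E^2$. Since $300\delta\le41\sigma_2E^2$, we obtain $|t^*|\le141\sigma_2E^2\le\tau$. Hence $\|\xi^*\|^2\le4$.

(6) *The barriers at this point.* Fix $i$, write $n=n_i$ and $\sigma=\sigma_i$, and use the final $Y$ and $G$. Number the cuts of agent $i$ chronologically. Split their vectors (7) as $a_k=a'_k+b_k$, where

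$$a'_k=n^{-1/2}(-\sigma d_k,\ -\hat A_id_k,\ 0,\ 0),\qquad b_k=n^{-1/2}(0,\ \hat A_i\bar x_{i,k},\ G^{1/2}\bar w_k,\ \tau).$$

Define the block diagonal operator

$$\Sigma_0=\operatorname{diag}\big(I,\ \Sigma[\hat A_i,\sigma],\ \Sigma[A_2P_Y,\sigma],\ \min\{1,\sigma^2/\tau^2\}\big).$$

Since $Y\subset X_2$ and $\sigma\ge\sigma_2$, (4) and (C2) give

$$\log\det\Sigma_0^{-1}\le2n+2n_2+14n_2\le18n .$$

By (4) we also have $G^{1/2}\Sigma[A_2P_Y,\sigma]G^{1/2}\preceq17\sigma^2I$. Recalling that $\sigma=n\delta$, we deduce

$$\|a_k'\|_{\Sigma_0}\le\sqrt{2n}\,\delta\|d_k\|\le\frac\delta2+\sigma\|d_k\|^2,$$

$$\|b_k\|^2_{\Sigma_0}\le n\delta^2(17\|\bar\xi_k\|^2+1),\qquad\|b_k-b_l\|_{\Sigma_0}^2\le17n\delta^2\|\bar\xi_k-\bar\xi_l\|^2 .$$

By (10) and (11), Lemma 2.2 applies with $\rho=149\delta$, because $868+2\cdot17\cdot600<149^2$. It gives $\Sigma\preceq\Sigma_0$ with $D(\Sigma)\le19n$ and, by (12),

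$$\|a_k\|_\Sigma\le\frac\delta2+\sigma\|d_k\|^2+298\delta\le\ell_k(z^*).$$

Thus $V_i(z^*)\le19n_i$ for both agents, and $F(z^*)\le42$. Evaluating the final certificate (8) at $z^*$ yields

$$L\le42+2\langle A_2^*\hat\lambda,x_2^\circ\rangle-\|A_2^*\hat\lambda\|^2\le43 .$$

This contradicts (13). $\square$

We now specialize the method to (SEP).

**ALGORITHM 1-SEP**

**Step 1.** Given $R_1,R_2,\varepsilon,n_1,n_2$, set $A_1=R_1A$, $A_2=-R_2B$, $f_1=\iota_{C/R_1}$, $f_2=\iota_{Q/R_2}$ and $\delta=\varepsilon/600$.

**Step 2.** Run Algorithm 1 and return $(R_1\hat x_1,R_2\hat x_2)$.

Each proximal evaluation is one projection onto $C$ or $Q$. The output always lies in $C\times Q$, and its residual is available from the stored images.

**THEOREM 3.2** *Assume (1). If $n_1\ge600\mathcal N_A$ and $n_2\ge600\mathcal N_B$, then Algorithm 1-SEP returns an $\varepsilon$-solution. It evaluates each of $P_C,A,A^*$ at most $701n_1$ times and each of $P_Q,B,B^*$ at most $701n_2$ times.*

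*Proof* The rescaled solution satisfies (C1) with $g^\circ=0$. Since $\sigma_1\ge\mathcal N_A\varepsilon$, definition (2) gives $\mathcal I(A_1,\sigma_1)\le\mathcal N_A\le n_1$. The same holds for the second agent. So (C2) holds and Theorem 3.1 applies. $\square$

*Remark 1* The agent with the larger budget can perform all auxiliary computations. With the smallest parameters allowed in Theorem 3.2, the agents then exchange only $O(\min\{\mathcal N_A,\mathcal N_B\})$ vectors.

As in [4–6], prior information on the operators can be dispensed with.

**PROPOSITION 3.3** *Assume (1). Each of the following is achieved by a deterministic method that knows $R_1,R_2,\varepsilon$ and nothing about $A$ and $B$.*

(a) *Given prices $\pi_1,\pi_2>0$ per evaluation, an $\varepsilon$-solution is found at total cost $O(\pi_1\mathcal N_A+\pi_2\mathcal N_B)$.*

(b) *An $\varepsilon$-solution is found with $O(\mathcal N_A\log2\mathcal N_B)$ evaluations by the first agent and $O(\mathcal N_B\log2\mathcal N_A)$ by the second.*

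*Proof* (a) Let $\pi=\max\{\pi_1,\pi_2\}$. For $j=0,1,\dots$, run Algorithm 1-SEP with $n_i=\lceil2^j\pi/\pi_i\rceil$, until the residual is at most $\varepsilon$. By Theorem 3.1(a), run $j$ costs $O(2^j\pi)$. By Theorem 3.2 it succeeds once $2^j\pi\ge600(\pi_1\mathcal N_A+\pi_2\mathcal N_B)$. Summing the geometric series proves (a).

(b) Start with $n_1=n_2=1$. After an unsuccessful run, compute $\hat A_i$ by applying $A_i$ to the stored values of $A_i^*$. This takes $O(n_i)$ further evaluations. By Theorem 3.1(b), the inequality in (C2) fails for some $i$. Double that $n_i$ and run again.

The inequality for the first agent cannot fail when $n_1\ge600\mathcal N_A$, so $n_1$ stays below $1200\mathcal N_A$. Likewise $n_2<1200\mathcal N_B$. The runs after which $n_1$ is doubled cost the first agent $O(\mathcal N_A)$ evaluations in total. There are at most $1+\log_2(1200\mathcal N_B)$ other runs, each costing it $O(\mathcal N_A)$. The argument for the second agent is symmetric. $\square$

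## 4. Optimality of the two counts

In this section a *method* is any deterministic rule that chooses points at which to evaluate $P_C$, as arbitrary functions of the previous answers, and then returns a point of $C\times Q$. It may know $A$, $B$ and $Q$ completely. No linear span condition is imposed.

**THEOREM 4.1** *Assume that $\ker A$ is infinite-dimensional, that $s_2(A)>0$, and that $0<\varepsilon\le R_1s_2(A)^2/s_1(A)$. Let $Q=\{0\}$. If a method finds an $\varepsilon$-solution with at most $N_1$ projections for every closed convex set $C$ for which (1) holds, then*

$$N_1\ge\mathcal N_A/328 .$$

*Proof* By scaling, let $R_1=1$, and write $s_j=s_j(A)$. Singletons in $\ker A$ show that $N_1\ge1$. Treat the output as one more query and, repeating it if necessary, assume that there are exactly $N=N_1+1$ queries $p_1,\dots,p_N$.

Fix $l\ge1$ with $s_{l+1}>0$, and put

$$m=l+1,\qquad h_*=\frac{(e^{-6N}s_2\cdots s_{l+1})^{1/l}}{20\sqrt{l+3}},\qquad\eta=\frac{h_*}{\sqrt N}.$$

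We construct an admissible $C$ such that $\|AP_Cp_k\|\ge\eta$ for all $k$.

For each $j\le m$, choose a $j$-dimensional subspace on which $\|A^*w\|\ge s_j\|w\|/2$. Restrict $A^*$ to the sum of these subspaces, and let $W\subset H_3$ be spanned by the first $m$ singular vectors of this restriction. Put $X=A^*W$, which is orthogonal to $\ker A$. The image under $A^*$ of the unit ball of $W$ is an ellipsoid $K_1\subset X$ with semi-axes $\alpha_1\ge\dots\ge\alpha_m$, where $\alpha_j\ge s_j/2$.

(1) *The answer to a query.* Before step $k$ we have a convex body $K_k\subset X$ and vectors $v_j=c_j+h_j\phi_j$ for $j<k$. Here $c_j\in X$, $h_j>0$, and the $\phi_j$ are orthonormal in $\ker A$. Let $b$ and $\Gamma_k$ be the mean and covariance of $K_k$. On $X$ define

$$S_k=\Gamma_k+b\otimes b,\qquad M_k=I+\sum_{j<k}h_j^{-2}c_j\otimes c_j .$$

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $M_k^{-1}S_k$, and set $h_k=\sqrt{\mu_2}/10$.

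By the Courant–Fischer theorem, some $\nu\in X$ satisfies $\nu\perp b$, $\langle\nu,M_k\nu\rangle=1$ and $\langle\nu,\Gamma_k\nu\rangle\ge\mu_2$. Put

$$\Delta=\frac{\Gamma_k\nu}{10\langle\nu,\Gamma_k\nu\rangle^{1/2}},\qquad\text{so that}\quad\|\Gamma_k^{-1/2}\Delta\|=\frac1{10},\quad\langle\nu,\Delta\rangle\ge h_k .$$

Choose a unit vector $\phi_k\in\ker A$ orthogonal to $p_1,\dots,p_k$ and to the earlier $\phi_j$. Let $v^\pm=b\pm\Delta+h_k\phi_k$, and let $x^\pm$ be the projection of $p_k$ onto the nonempty polyhedron

$$\{x:\ \langle v_j,x\rangle\ge\eta\ \text{ for } j<k,\ \ \langle v^\pm,x\rangle\ge\eta\}.$$

Then $x^\pm=p_k+\sum_{j<k}\theta_j^\pm v_j+\theta^\pm v^\pm$, with nonnegative multipliers satisfying complementary slackness.

The vector $\nu-\sum_{j<k}\langle\nu,c_j\rangle\phi_j/h_j$ has norm one. It is orthogonal to $b$, to $\phi_k$ and to the earlier $v_j$. Taking its inner product with $x^+-x^-$ gives

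$$\|x^+-x^-\|^2\ge(\theta^++\theta^-)^2h_k^2\ge4\theta^+\theta^-h_k^2 .$$

On the other hand, complementary slackness gives

$$\langle x^+-p_k,x^+-x^-\rangle\le\theta^+\big(\eta-\langle v^+,x^-\rangle\big)\le2\theta^+|\langle\Delta,x^-\rangle| .$$

Adding the symmetric inequality, we get

$$\|x^+-x^-\|^2\le2\theta^+|\langle\Delta,x^-\rangle|+2\theta^-|\langle\Delta,x^+\rangle| .$$

Hence $|\langle\Delta,x^\pm\rangle|\ge\theta^\pm h_k^2$ for at least one sign. With that sign, set $c_k=b\pm\Delta$ and $v_k=v^\pm$, and answer $x_k=x^\pm$.

Since $\langle\phi_k,x_k\rangle=\theta^\pm h_k$, we have $\langle c_k,x_k\rangle\ge\eta-|\langle\Delta,x_k\rangle|$. So one of the points $c_k+\Delta$ and $c_k-\Delta$ lies in the half-space $\{y\in X:\langle y,x_k\rangle\ge\eta\}$. Let $K_{k+1}$ be the intersection of $K_k$ with this half-space. Since $1/e-1/5>1/6$, Lemma 2.3(a) gives

$$c_k\in K_k,\qquad\operatorname{vol}K_{k+1}\ge\tfrac16\operatorname{vol}K_k . \tag{14}$$

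(2) *We have $h_k\ge h_*$.* Let $\Pi_k=\mu_1\det M_k$, with $\mu_1$ taken at step $k$. Then $\Pi_k/\det S_k$ is the product of the $m-1$ largest eigenvalues of $P=S_k^{-1/2}M_kS_k^{-1/2}$, namely $(\mu_2\cdots\mu_m)^{-1}$.

Replacing $M_k$ by $M_{k+1}$ adds $a\otimes a$ to $P$, where $a=S_k^{-1/2}c_k/h_k$. Since $\|S_k^{-1/2}c_k\|\le11/10$, we have $\mu_2\|a\|^2\le121$. Let $P'\succeq P$ be obtained by raising the smallest eigenvalue of $P$ to $1/\mu_2$. The product of the $m-1$ largest eigenvalues of $P+a\otimes a$ is at most

$$\mu_2\det(P'+a\otimes a)\le122\,\mu_2\det P'=122\,(\mu_2\cdots\mu_m)^{-1}.$$

By (14), the second moments satisfy $S_{k+1}\preceq6S_k$. Replacing $S_k$ by $S_{k+1}$ therefore multiplies the largest eigenvalue of $M_{k+1}^{-1}S_k$ by at most 6. So $\Pi_{k+1}\le732\,\Pi_k$.

Lemma 2.3(b) and (14) give $\det S_k\ge\det\Gamma_k\ge36^{-(k-1)}\det S_1$. The eigenvalues of $S_1=\Gamma_1$ are $\alpha_j^2/(m+2)$. Thus, at step $k$,

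$$\mu_2^{\,l}\ge\mu_2\cdots\mu_m=\frac{\det S_k}{\Pi_k}\ge(36\cdot732)^{-(k-1)}\prod_{j=2}^{m}\frac{\alpha_j^2}{l+3}.$$

Since $36\cdot732<e^{12}$, this proves $h_k\ge h_*$.

(3) *The set $C$.* Let $C=\{x:\langle v_j,x\rangle\ge\eta,\ j=1,\dots,N\}$. It contains $\eta\sum_j\phi_j/h_j$, which lies in $\ker A$ and has norm at most one. So (1) holds.

For $j>k$ we have $\phi_j\perp x_k$ and $c_j\in K_{k+1}$, hence $\langle v_j,x_k\rangle\ge\eta$. Thus $x_k\in C$. As $x_k$ is the projection of $p_k$ onto a set containing $C$, it equals $P_Cp_k$.

Any point of $K_{N+1}$ has the form $A^*w$ with $\|w\|\le1$. Therefore $\|Ax_k\|\ge\langle A^*w,x_k\rangle\ge\eta$ for all $k$. The output lies in $C$ and is a query, so it is one of the $x_k$. We conclude that $\varepsilon\ge\eta$.

(4) *Conclusion.* For $1\le l\le6N$, the inequality $\varepsilon\ge\eta$ gives

$$s_2\cdots s_{l+1}\le e^{6N}(60N\varepsilon)^l, \tag{15}$$

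which is also true when $s_{l+1}=0$. Let $n=164N$. Taking $l=6N$ shows that $s_{6N+1}\le60eN\varepsilon<n\varepsilon$. It then follows from (15) that

$$\sum_{j\ge2}\log_+\frac{s_j}{n\varepsilon}\le6N .$$

The assumption on $\varepsilon$ and (15) with $l=1$ give $s_1/\varepsilon\le(s_2/\varepsilon)^2\le(60N)^2e^{12N}$. Hence $\log_+(s_1/(n\varepsilon))\le16N$. Altogether $\mathcal I(A,n\varepsilon)\le22N\le n$, so $\mathcal N_A\le164(N_1+1)\le328N_1$. $\square$

Call a pair of budgets $(N_1,N_2)$ *sufficient* if some deterministic method finds an $\varepsilon$-solution, for all $C,Q$ satisfying (1), with at most $N_i$ evaluations by agent $i$. Theorems 3.2 and 4.1 show that the sufficient budgets form a quadrant, up to constants.

**COROLLARY 4.2** *There are absolute constants $\kappa,\kappa'>0$ with the following property. Let $A$ and $B$ have infinite-dimensional kernels and rank at least two, and let*

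$$0<\varepsilon\le\min\Big\{\frac{R_1s_2(A)^2}{s_1(A)},\ \frac{R_2s_2(B)^2}{s_1(B)}\Big\}.$$

*Then $(N_1,N_2)$ is sufficient if $N_1\ge\kappa\mathcal N_A$ and $N_2\ge\kappa\mathcal N_B$, and only if $N_1\ge\kappa'\mathcal N_A$ and $N_2\ge\kappa'\mathcal N_B$.*

*Remark 2* The kernel assumption says that each agent has infinitely many components that do not enter the coupling, as for trace operators in domain decomposition. Extending an operator by zero does not change its singular values. So, in the stated range of $\varepsilon$, no deterministic bound that depends only on the singular values, the radii and $\varepsilon$ can improve on Theorem 3.2 by more than a constant.

## 5. Strong convergence of the method

In infinite dimensions a small residual does not imply closeness to a solution. Since Theorem 3.1 allows an objective function, a Tikhonov term gives convergence in norm while keeping the two counts separate.

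Let $(x^\dagger,y^\dagger)$ be the solution of (SEP) of minimal norm, and let $R>0$ be an upper bound for its norm. Choose positive numbers $\varepsilon_k\to0$ and integers $\kappa_k\ge1200$ with $\kappa_k\to\infty$, as slowly as desired.

**ALGORITHM 2-SEP** For $k=1,2,\dots$ do the following.

**Step 1.** Set $A_1=RA$, $A_2=-RB$, $\delta=\varepsilon_k/\kappa_k$, $n_i=\kappa_k\,\mathcal N(A_i,\varepsilon_k)$, and

$$f_1=\iota_{C/R}+\frac{\varepsilon_k}2\|\cdot\|^2,\qquad f_2=\iota_{Q/R}+\frac{\varepsilon_k}2\|\cdot\|^2 .$$

**Step 2.** Run Algorithm 1 and set $(x_k,y_k)=(R\hat x_1,R\hat x_2)$.

**THEOREM 5.1** *Assume that (SEP) is consistent and that the parameters are chosen as above. Then $(x_k,y_k)$ is an $\varepsilon_k$-solution, and stage $k$ requires $O(\kappa_k\mathcal N(RA,\varepsilon_k))$ evaluations by the first agent and $O(\kappa_k\mathcal N(RB,\varepsilon_k))$ by the second. The sequence $\{(x_k,y_k)\}$ converges strongly to $(x^\dagger,y^\dagger)$.*

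*Proof* Each proximal evaluation is still one projection, so the counts follow from Theorem 3.1(a). We have $\sigma_i=\varepsilon_k\mathcal N(A_i,\varepsilon_k)\ge\varepsilon_k$. Thus (C2) holds, and (C1) holds for $(x^\dagger,y^\dagger)/R$ with $g^\circ=\varepsilon_kx_2^\circ$. Theorem 3.1(b) gives

$$\|Ax_k-By_k\|+\frac{\varepsilon_k}{2R^2}\|(x_k,y_k)\|^2\le\frac{\varepsilon_k}{2R^2}\|(x^\dagger,y^\dagger)\|^2+\frac{600\,\varepsilon_k}{\kappa_k}.$$

So the residual is at most $\varepsilon_k$, and $\limsup_k\|(x_k,y_k)\|\le\|(x^\dagger,y^\dagger)\|$. Every weak cluster point is then a solution of norm at most $\|(x^\dagger,y^\dagger)\|$, hence equal to $(x^\dagger,y^\dagger)$. Weak convergence and the bound on the norms give strong convergence. $\square$

## 6. Conclusions

Given bounds on a solution, the split equality problem can be solved so that the numbers of projections and operator applications made by each agent are governed by the singular values of its own operator. Under the assumptions of Corollary 4.2, both counts are simultaneously optimal among deterministic methods, up to absolute constants. Without information on the operators, the same total cost is attained for any given prices, and the individual counts are attained up to logarithmic factors.

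The constants have not been optimized, and the auxiliary programs grow with the number of cuts, so no claim is made about running time. We leave open whether the logarithms in Proposition 3.3(b) are necessary, whether Theorem 4.1 extends to randomized methods, and what the separate counts are when projections are replaced by the half-space relaxations of [4].

## References

[1] Moudafi A. Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. 2014;15:809–818.

[2] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms. 1994;8:221–239.

[3] Attouch H, Bolte J, Redont P, Soubeyran A. Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's. J. Convex Anal. 2008;15:485–506.

[4] Vuong PT, Strodiot JJ, Nguyen VH. A gradient projection method for solving split equality and split feasibility problems in Hilbert spaces. Optimization. 2015;64:2321–2341.

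[5] López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Prob. 2012;28:085004.

[6] Dong QL, He S, Zhao J. Solving the split equality problem without prior knowledge of operator norms. Optimization. 2015;64:1887–1906.

[7] Beck A, Teboulle M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2009;2:183–202.

[8] Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 2021;185:1–35.

[9] Nemirovsky AS. Information-based complexity of linear operator equations. J. Complexity. 1992;8:153–175.

[10] Karmarkar I, O'Carroll L, Sidford A. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.

[11] Lan G. Gradient sliding for composite optimization. Math. Program. 2016;159:201–235.

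[12] Kovalev D, Borodich E. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.

[13] Nguyen NT, Dorofeev I, Podlipnova I, Dorn Y, Gasnikov A. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.

[14] Dong S, Jiang H, Lee YT, Padmanabhan S, Ye G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[15] Eckstein J, Svaiter BF. A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 2008;111:173–199.

[16] Tarasov SP, Khachiyan LG, Erlikh II. The method of inscribed ellipsoids. Soviet Math. Dokl. 1988;37:226–230.

[17] Dredze M, Crammer K, Pereira F. Confidence-weighted linear classification. In: Proceedings of the 25th International Conference on Machine Learning; 2008. p. 264–271.

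[18] Nemirovski A, Onn S, Rothblum UG. Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 2010;35:52–78.

[19] Rodomanov A, Nesterov Y. Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340.

[20] Gladin E. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.

[21] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York (NY): Wiley; 1983.

[22] Bertsimas D, Vempala S. Solving convex programs by random walks. J. ACM. 2004;51:540–556.
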